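# How Many Knots Can a Soft Projection Have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The soft projection of Shalev-Shwartz and Singer corrects a label ranking so that it respects a graph of pairwise preferences up to one shared slack. Their algorithm exploits the fact that, for a complete bipartite graph on $k$ labels, the solution has at most $k$ knots as the regularization parameter varies. We determine the worst-case number of knots for other preference graphs. It is $\Theta(k^2)$ for bipartite and for transitive graphs, $\Theta(k^3)$ for layered graphs, and $\Theta(k^4)$ for arbitrary graphs. The last rate is attained with $O(k)$ edges and only three grades of relevance. The upper bounds come from integer potentials which grow at every knot, and the cubic and quartic lower bounds from a binary counter built out of labels. It follows that Lipschitz regression on an unweighted graph, and the Lasso whose design is an incidence matrix, have paths with $\Theta(k^4)$ knots in the worst case, whereas general Lasso paths can be exponentially long.

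## 1. Introduction

Suppose that an editor grades the candidate topics of a document as relevant, marginal or irrelevant, and marks the pairs of topics whose order matters. A ranking system should now change its scores as little as possible while paying for the worst remaining violation among those pairs. Shalev-Shwartz and Singer (2006) call this update a soft projection. A parameter $C$ sets the price of the violation, and as $C$ varies the updated scores trace a polygonal path. The corners of the path are called knots.

The SOPOPO algorithm of that paper requires the marked pairs to form a complete bipartite graph. In that case there are at most $k$ knots, they can be listed by sorting, and the algorithm inspects each interval between them. The authors propose an extension to richer graphs as future work. This raises a structural question: how many knots can there be when the graph is not complete bipartite? Labels may then join and leave the active constraints repeatedly, and for related quadratic programs such behavior produces exponentially many knots.

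We show that the number is always polynomial, and we find its exact order for the natural classes of graphs.

| Preference graph | Upper bound | Lower bound |
|---|---|---|
| bipartite, or transitive | $k^2/2$ | $\Omega(k^2)$ |
| layered | $k^3/2$ | $\Omega(k^3)$ |
| arbitrary | $k^4/2$ | $\Omega(k^4)$ |

The upper bounds hold for all real data, with no assumption of general position. In terms of the editor's feedback, two grades of relevance allow quadratically many knots, and a third grade already allows quartically many.

Sec. 2 defines the problem, states the main theorem and reviews earlier work. The upper bounds are proved in Sec. 3 and the lower bounds in Sec. 4. Sec. 5 lists some remaining questions, and a few technical proofs are collected in the appendices.

## 2. Problem Setting

The labels are $[k]=\{1,\dots,k\}$. Vectors are written in bold, $\mathbf e_i$ is the $i$th unit vector, $(a)_+=\max\{a,0\}$, and $\operatorname{sign}(0)=0$. A preference graph is a set $E$ of ordered pairs of distinct labels. Given an input $\mathbf x\neq\mathbf 0$, targets $\boldsymbol\gamma\in\mathbb R^k$ and current prototypes $\mathbf u_1,\dots,\mathbf u_k$, the soft projection solves

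$$
\min_{\mathbf w_1,\dots,\mathbf w_k,\ \xi\ge0}\ \frac12\sum_r\|\mathbf w_r-\mathbf u_r\|^2+C\xi
\quad\text{s.t.}\quad \forall (r,s)\in E,\ \ \mathbf w_r\cdot\mathbf x-\mathbf w_s\cdot\mathbf x\ge\gamma_r-\gamma_s-\xi . \tag{1}
$$

At the optimum each $\mathbf w_r-\mathbf u_r$ is a multiple of $\mathbf x$. Put $v_r=\mathbf w_r\cdot\mathbf x-\gamma_r$ and $y_r=\mathbf u_r\cdot\mathbf x-\gamma_r$. For a fixed slack $\xi>0$ the solution is then

$$
\mathbf v(\xi)=\operatorname*{argmin}_{\mathbf v}\ \tfrac12\|\mathbf v-\mathbf y\|^2\quad\text{s.t.}\quad\forall (r,s)\in E,\ \ v_s-v_r\le\xi . \tag{2}
$$

Every $\mathbf y\in\mathbb R^k$ can arise, whatever $\boldsymbol\gamma$ is, so we call $(E,\mathbf y)$ an *instance*. An edge is *tight* if its constraint holds with equality. By the KKT conditions, a feasible $\mathbf v$ is optimal if and only if

$$
\mathbf y-\mathbf v=\sum_{(r,s)\text{ tight}}\tau_{r,s}(\mathbf e_s-\mathbf e_r)\qquad\text{for some }\boldsymbol\tau\ge\mathbf 0 . \tag{3}
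$$

We view $\boldsymbol\tau$ as a flow on the tight edges whose net inflow at label $i$ meets the *demand* $y_i-v_i$.

Projection onto a polyhedron is continuous and piecewise affine with finitely many pieces. Since $\mathbf v(\xi)$ is $\xi$ times the projection of $\mathbf y/\xi$ onto a fixed polyhedron, it has the same properties. A *knot* is a value $\xi>0$ in no neighborhood of which $\mathbf v$ is affine. Appendix A shows that the number of knots equals the number of breakpoints of the solution of Eq. (1) as a function of $C$.

The *feedback graph* of $\boldsymbol\gamma$ is $\{(r,s):\gamma_r>\gamma_s\}$, and it is transitive. A graph is *layered* with $h$ layers if there is a map $\lambda:[k]\to\{0,\dots,h-1\}$ with $\lambda_s=\lambda_r+1$ for every edge $(r,s)$. For example, comparing only adjacent grades of relevance gives a layered graph. One may always take $h\le k$. We call the graph *bipartite* if one may take $h=2$, so that all edges lead from one side to the other. A *symmetric* graph contains the reverse of each of its edges and expresses two-sided constraints $|v_r-v_s|\le\xi$.

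**Theorem 1** *Consider instances with $k$ labels.*

1. *If $E$ is bipartite or transitive, there are at most $k^2/2$ knots. There are instances with $\Omega(k^2)$ knots in which $E$ is bipartite, and others in which $E$ is the feedback graph of a ranking without ties.*
2. *If $E$ is layered with $h$ layers, there are at most $(h-1)k^2/2$ knots. There are layered instances with $O(k)$ edges and $\Omega(k^3)$ knots.*
3. *For every $E$ there are at most $k^4/2$ knots. There are instances with $O(k)$ edges and $\Omega(k^4)$ knots in which $E$ is symmetric, and others in which $E$ is contained in the feedback graph of some $\boldsymbol\gamma\in\{0,1,2\}^k$.*

For symmetric $E$, Eq. (2) is least-squares regression with Lipschitz constant $\xi$ on an undirected graph. Let $X$ be an oriented incidence matrix of that graph, with one column per edge. The feasible set is $\{\mathbf v:\|X^\top\mathbf v\|_\infty\le\xi\}$, and the projection of $\mathbf y$ onto this set is the residual of the Lasso $\min_{\boldsymbol\beta}\frac12\|\mathbf y-X\boldsymbol\beta\|^2+\xi\|\boldsymbol\beta\|_1$. This gives the following corollary.

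**Corollary 2** *Over all unweighted graphs on $k$ vertices and all responses, the largest number of knots in the path of fitted values is $\Theta(k^4)$, both for Lipschitz regression and for the Lasso with incidence design.*

**Related Work** Piecewise linear solution paths were studied for support vector machines by Hastie et al. (2004) and more generally by Rosset and Zhu (2007). They can have exponentially many knots, as shown by Gärtner et al. (2012) for support vector machines and by Mairal and Yu (2012) for the Lasso. The graph fused lasso (Tibshirani and Taylor, 2011) penalizes a sum over edges, whereas Eq. (1) penalizes a maximum.

The closest results are the linear bound of Shalev-Shwartz and Singer (2006) and the analysis by Dong et al. (2020) of the Lasso with a weighted incidence design. The latter treats the response $\mathbf y=\mathbf e_s-\mathbf e_r$ and shows that, when shortest paths are unique, the active edges grow as two shortest-path trees. Agarwal et al. (2010) compute Lipschitz isotonic regressions on paths and trees for a fixed Lipschitz constant. Klimm and Warode (2022) trace parametric flows with piecewise quadratic costs in time polynomial in the size of the output. We know of no earlier polynomial bound, and no superlinear lower bound, for Eq. (2) with a general graph and response.

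Two of our tools have precedents. The potential in Sec. 3.3 is a truncated form of the sum $\sum n(n+1)$ over root directions which Kostant (2004) attaches to an alcove of an affine Weyl group. The counter in Sec. 4.3 follows the doubling principle of the exponential network examples of Zadeh (1973) and Carstensen (1983), in which each new pair of nodes replays the history of the earlier ones. Our proofs do not depend on the results of these papers.

## 3. Counting Knots

The upper bounds share one plan. We define a bounded integer function of the solution, show that it is monotone along the path, and show that it jumps at every knot. Monotonicity is the delicate part, since a single pair of labels can move back and forth many times. It appears only after summing over pairs.

### 3.1 Clusters and crossings

It is convenient to rescale. Let $\mathbf p(t)=t\,\mathbf v(1/t)$, the projection of $t\mathbf y$ onto $\{\mathbf p: p_s-p_r\le1\ \forall(r,s)\in E\}$, and write $p_{ij}=p_i-p_j$. The breakpoints of $\mathbf p$ are the reciprocals of the knots.

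Fix $t>0$ and let $\mathbf d^-$ and $\mathbf d^+$ be the left and right derivatives of $\mathbf p$ at $t$. On a short open interval to the left of $t$ the set of tight edges is constant. We call its connected components, ignoring directions, the *left clusters*. The *right clusters* are defined in the same way. By continuity, the edges which define these clusters are also tight at $t$.

**Lemma 3** *Let $\mathbf d$ be a one-sided derivative at $t$ and let $K$ be a cluster on the same side. Then for every $i\in K$, the number $t\,d_i$ is the average of $\mathbf p(t)$ over $K$.*

**Proof** For $t'$ near $t$ on the given side, summing Eq. (3) over $K$ gives $\sum_K p_i(t')=t'\sum_K y_i$. The differences within $K$ are constant there, so each $d_i$ equals the average of $\mathbf y$ over $K$. Letting $t'\to t$ proves the claim. ∎

**Lemma 4** *Let $\sim$ be an equivalence relation on the labels under which the ends of every edge tight at $t$ are equivalent. Define*

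$$
J(\mathbf d)=\sum_{i<j,\ i\sim j}p_{ij}(t)\,\operatorname{sign}(d_i-d_j).
$$

*Then $J(\mathbf d^-)\ge0$ and $J(\mathbf d^+)\ge0$. If $t$ is a breakpoint, at least one of them is positive.*

**Proof** Let $\mathbf d$ be either derivative, and divide each equivalence class into blocks according to the value of $d_i$. Each block $K$ is a union of clusters. By Lemma 3, the average of $\mathbf p(t)$ over $K$ is $t\,d_K$, where $d_K$ is the common derivative on $K$. Pairs inside a block contribute nothing to $J(\mathbf d)$. Two blocks $K,K'$ of one class with $d_K>d_{K'}$ contribute

$$
\sum_{i\in K,\ j\in K'}(p_i-p_j)=t\,|K|\,|K'|\,(d_K-d_{K'})>0 .
$$

Hence $J(\mathbf d)\ge0$. If $J(\mathbf d)=0$, every class is a single block, and $t\,d_i$ is the average of $\mathbf p(t)$ over the class of $i$. If this holds on both sides, then $\mathbf d^-=\mathbf d^+$. ∎

### 3.2 Layered and transitive graphs

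**Lemma 5** *An instance with $h$ layers has at most $(h-1)k^2/2$ knots.*

**Proof** Put $q_i=p_i-\lambda_i$ and consider the integer step function

$$
\Phi(t)=\sum_{i<j}(\lambda_i-\lambda_j)\operatorname{sign}\big(q_i(t)-q_j(t)\big).
$$

At a given $t$, let $i\sim j$ mean $q_i=q_j$. The ends of a tight edge are equivalent, and $p_{ij}=\lambda_i-\lambda_j$ for equivalent labels. Only equivalent pairs can change their term at $t$, and therefore

$$
\Phi(t+)-\Phi(t-)=J(\mathbf d^+)+J(\mathbf d^-). \tag{4}
$$

By Lemma 4 this integer is never negative, and it is at least $1$ at a breakpoint. Each of the $h-1$ boundaries between layers separates at most $k^2/4$ pairs, so $|\Phi|\le\sum_{i<j}|\lambda_i-\lambda_j|\le(h-1)k^2/4$. ∎

**Lemma 6** *If $E$ is transitive, then for every $\mathbf y$ there is a bipartite $E'\subseteq E$ such that $(E',\mathbf y)$ and $(E,\mathbf y)$ have the same path.*

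**Proof** Two consecutive edges cannot both be tight, since the edge joining their outer ends would be violated. Consider an open interval on which $\mathbf v$ is affine. A cluster with more than one label consists of tails of tight edges, at a common value $c$, and heads, at $c+\xi$. The sum of its values is constant, so the tails decrease with $\xi$ and the heads increase. By Eq. (3), tails have $v_i\ge y_i$, heads have $v_i\le y_i$, and all other labels have $v_i=y_i$.

Thus $|v_i(\xi)-y_i|$ is non-increasing in $\xi$, and by continuity $v_i-y_i$ never changes sign. Let $A$ be the set of labels for which it is positive somewhere. An edge with positive flow has its tail in $A$ and its head outside $A$. So Eq. (3) holds for every $\xi>0$ with only the edges that leave $A$. ∎

### 3.3 Arbitrary graphs

Without layers, two labels can meet in a cluster at any integer difference up to $k-1$. We therefore need a potential that reacts at every integer. The function $\psi(x)=\lfloor x\rfloor\lceil x\rceil$ is non-negative and constant between consecutive integers, and at an integer $n$ it satisfies

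$$
\psi(n-)=n^2-n,\qquad\psi(n)=n^2,\qquad\psi(n+)=n^2+n. \tag{5}
$$

The sum of $\psi(p_{ij})$ over all pairs may be unbounded, so we stop counting pairs that have parted for good. Call a set $A$ of labels a *split* at $t$ if $p_{ij}(t)>1$ for all $i\in A$ and $j\notin A$.

**Lemma 7** *A split at $t$ is a split at all later times.*

**Proof** No tight edge crosses a split, so every right cluster lies on one side of it. By Lemma 3, $d_i^+>d_j^+$ for all $i\in A$ and $j\notin A$. Hence all these differences $p_{ij}$ increase for as long as $A$ is a split, and none can return to $1$. ∎

**Theorem 8** *Every instance has at most $k^2(k-1)^2/2$ knots.*

**Proof** Call a pair of labels *live* at $t$ if no split separates it. All pairs are live for small $t$, and being a split is an open condition on $t$. By Lemma 7, the pair $\{i,j\}$ is therefore live exactly when $t\le t_{ij}$, for some $t_{ij}\in(0,\infty]$. Let $\phi_{ij}(t)=\psi(p_{ij}(t))$ for $t\le t_{ij}$. For $t>t_{ij}$, let $\phi_{ij}(t)$ be the right limit of $\psi(p_{ij}(\cdot))$ at $t_{ij}$. Put $\Phi=\sum_{i<j}\phi_{ij}$.

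When the values of $\mathbf p$ are sorted, the consecutive gaps between the members of a live pair are at most $1$. So $|p_{ij}|\le k-1$ for a live pair, and $0\le\phi_{ij}\le k(k-1)$ at all times.

At a given $t$, let $i\sim j$ mean that no split separates $i$ from $j$ and that $p_{ij}$ is an integer. This is an equivalence relation, and the ends of a tight edge are equivalent. The terms of inequivalent pairs are constant near $t$. By Eq. (5), an equivalent pair has

$$
\phi_{ij}(t\pm)=p_{ij}^2\pm p_{ij}\operatorname{sign}(d_i^\pm-d_j^\pm).
$$

Hence Eq. (4) holds again. The integer step function $\Phi$ never decreases, gains at least $1$ at each breakpoint, and stays between $0$ and $\binom k2k(k-1)$. ∎

## 4. From Oscillations to Many Knots

We build the lower bounds from the bottom up. Say that an instance has *$T$ alternations* at a label $o$ if $v_o(\xi)+\xi$ takes non-zero values of alternating sign at $T$ increasing slacks. We first show that $k$ extra labels turn each change of sign into $k$ knots. We then build a binary counter with $O(k)$ labels and $\Omega(k^2)$ alternations. Finally we add a clock which makes the same counter run $\Omega(k)$ times.

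### 4.1 A comb

**Lemma 9** *Suppose an instance has $T$ alternations at $o$. Add labels $z_1,\dots,z_m$ with $y_{z_j}=\epsilon/j$ and the edges $(o,z_j)$, and optionally all the reverse edges. For small $\epsilon>0$ the new instance has at least $m(T-1)$ knots.*

**Proof** Fix $\xi$ and write $c=v_o+\xi$. Minimizing the old objective over the other old labels gives a strictly convex function of $c$. Each new label adds half the squared distance from $\epsilon/j$ to $(-\infty,c]$, or to $[c-2\xi,c]$ if the reverse edges are present. When $\epsilon=0$ the added terms are convex and have derivative zero at $c=0$, so they do not change the sign of the minimizer. The solution is continuous in $\mathbf y$. For small $\epsilon$, the new function $c(\xi)$ is therefore alternately below $0$ and above $\epsilon$ at the $T$ given slacks.

Take the interval between two consecutive such slacks. Starting from its end with $c<0$, consider the first point at which $c=\epsilon/j$. Near this point $v_{z_j}=\min\{c,\epsilon/j\}$, which has a local maximum there and is not locally constant. The point is thus a knot, and different values of $j$ give different points. ∎

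### 4.2 Rods and chains

An *assembly* is an undirected graph made of rods and chains.

A *rod* $R$ is a path of labels $(R,\ell)$, where the *offset* $\ell$ runs over an interval $I_R$ of integers containing $0$. It has a real weight $\omega_R$ and a *moment* $M_R=\sum_{\ell\in I_R}\ell$.

A *chain* is a path of length $n\ge2$ between labels $\alpha$ and $\beta$ on different rods. Its $n-1$ interior labels are new and are called *beads*. Each bead $z$ has a real weight $\omega_z$, and each chain is declared either *raised* or *sagging*.

A *state* at slack $\xi$ assigns a position $c_R$ to each rod. It gives the rod labels the values $v_{(R,\ell)}=c_R+\ell\xi$, and it gives the bead $z$ at distance $i$ from $\alpha$ the value

$$
v_z=\begin{cases}\min\{v_\alpha+i\xi,\ v_\beta+(n-i)\xi\}&\text{on a raised chain,}\\ \max\{v_\alpha-i\xi,\ v_\beta-(n-i)\xi\}&\text{on a sagging chain.}\end{cases} \tag{6}
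$$

The state is *strict* if three conditions hold: $|v_\alpha-v_\beta|<n\xi$ on every chain; the two arguments in Eq. (6) always differ; and $\omega_z>v_z$ for raised beads while $\omega_z<v_z$ for sagging beads. A bead then *rests on* the rod whose argument is selected. Define

$$
D_R=|I_R|\,c_R+M_R\,\xi+\sum_{z\text{ rests on }R}(v_z-\omega_z). \tag{7}
$$

An *equilibrium* is a strict state with $D_R=\omega_R$ for every rod.

**Lemma 10** *Suppose an assembly has equilibria at finitely many distinct slacks, and let $E$ contain both directions of each of its edges. Then there is a $\mathbf y$ for which $\mathbf v(\xi)$ coincides with the given equilibrium at each of these slacks. If all chains are raised and have length $2$, the same holds when rod edges are directed only toward larger offsets and chain edges only toward the bead.*

**Proof** Each equilibrium is feasible, since Eq. (6) returns $v_\alpha$ and $v_\beta$ at $i=0$ and $i=n$ and changes by at most $\xi$ per step. Put $y_z=\omega_z$ on beads. On a rod $R$, put $y=\omega_R$ at offset $0$ and $y=0$ elsewhere, then add $\Lambda$ at the largest offset and subtract $\Lambda$ at the smallest.

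We construct the flow of Eq. (3). The beads of a chain which rest on the rod of $\alpha$ form a segment adjacent to $\alpha$. On a raised chain this segment is tight in the direction away from $\alpha$, and we send $\omega_z-v_z$ units from $\alpha$ to each of its beads. On a sagging chain it is tight toward $\alpha$, and we send $v_z-\omega_z$ units from each bead to $\alpha$. We do the same at $\beta$.

The demands that remain on a rod $R$ sum to $\omega_R-D_R=0$. They are met by a unique signed flow on the upward edges of $R$, all of which are tight. On each edge this flow is $\Lambda$ plus a term independent of $\Lambda$. A large $\Lambda$ makes it non-negative in all the given equilibria. In the special case of the last sentence of the lemma, the flow uses only the stated directions. ∎

### 4.3 A binary counter

Let $S_0=0$. For $j=1,\dots,L$, let $n_j\ge2$ be the least integer such that

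$$
\mu_j:=n_j(n_j+1)/2-1>S_{j-1},
$$

and put $S_j=S_{j-1}+\mu_j$. The *bit rods* are $R_j^+$, with offsets $-n_j,\dots,1$, and $R_j^-$, with offsets $-1,\dots,n_j$. For a sign $\kappa$, the rod $R_j^\kappa$ has moment $-\kappa\mu_j$. A rod's moment is quadratic in its length, and this makes the counter economical.

**Lemma 11** *We have $S_L=\Theta(2^L)$, and the bit rods have $O(2^{L/2})$ labels in total.*

The proof is in Appendix B. Call an equilibrium *neutral* if every bit rod has position $0$ and the values of the beads resting on it sum to $0$.

**Lemma 12** *Suppose an assembly containing the bit rods has neutral equilibria at $T$ distinct slacks. One can add $L(L-1)$ raised chains of length $2$, each joining two labels of offset $-1$, and change the rod weights, so that there are equilibria at $2^LT$ increasing slacks at which the position of $R_1^+$ is non-zero and alternates in sign.*

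**Proof** Let $\delta_j=\eta^{L+1-j}$, where $\eta>0$ will be taken small with everything else fixed. For all $i>j$ and both signs $\kappa$, join $(R_i^\kappa,-1)$ to $(R_j^{-\kappa},-1)$ by a raised chain with one bead of weight $2\delta_i\mu_j$. Subtract half this weight from the weight of each of the two rods. By Eq. (6), the value of the bead is the smaller of the two rod positions.

Fix a neutral equilibrium at slack $\xi_0$ and a vector $\boldsymbol\sigma\in\{\pm1\}^L$. We construct an equilibrium at

$$
\xi=\xi_0+\sum_i\sigma_i\delta_i .
$$

We first prescribe where the beads rest. Old beads rest where they did at $\xi_0$. The bead between $R_i^\kappa$ and $R_j^{-\kappa}$, with $i>j$, rests on $R_j^{-\kappa}$ if $\kappa\sigma_i=1$ and on $R_i^\kappa$ otherwise.

Under this prescription each equation $D_R=\omega_R$ is linear in the single unknown $c_R$. Its coefficient $\nu_R>0$ counts the labels of $R$ and the beads resting on $R$, and does not depend on $\eta$. We define $c_R$ as the solution. As $\eta\to0$ these positions tend to those of the neutral equilibrium. So for small $\eta$, the old chains remain strict and their beads rest as prescribed.

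Now take $R=R_j^\kappa$ and subtract its equation at $\xi_0$ from its equation at $\xi$. By neutrality, the offsets of the old beads relative to $c_R$ sum to zero. Each adjacent new bead contributes half its weight, with a plus sign if it rests on $R$ and a minus sign otherwise. Hence

$$
\begin{aligned}
\nu_R\,c_R&=\kappa\mu_j\sum_i\sigma_i\delta_i-\kappa\mu_j\sum_{i>j}\sigma_i\delta_i-\kappa\sigma_j\delta_j\sum_{l<j}\mu_l\\
&=\kappa\Big((\mu_j-S_{j-1})\,\sigma_j\delta_j+\mu_j\sum_{l<j}\sigma_l\delta_l\Big).
\end{aligned}
$$

Since $\mu_j>S_{j-1}$, for small $\eta$ the position of $R_j^\kappa$ has sign $\kappa\sigma_j$ and magnitude $\Theta(\delta_j)$. For $i>j$, the rod $R_i^\kappa$ is therefore strictly above $R_j^{-\kappa}$ if $\kappa\sigma_i=1$ and strictly below it otherwise, which confirms the prescription. The value of the bead between them is at most the position of $R_j^{-\kappa}$, which is $O(\delta_j)$ and so less than the weight $2\delta_i\mu_j$. The two positions differ by less than $2\xi$. The state is thus an equilibrium.

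For small $\eta$, the $2^L$ slacks near $\xi_0$ are ordered like binary numbers with least significant digit $\sigma_1$, and the groups belonging to different $\xi_0$ do not interleave. So $\sigma_1$, which is the sign of the position of $R_1^+$, alternates along all $2^LT$ slacks. ∎

### 4.4 Running the counter many times

To be neutral at many slacks, a bit rod of moment $M$ must receive additional weight $M$ per unit of slack. Supplying one bead for each bit and each slack would cost a factor $L$ too many labels. We avoid this by writing the slack with two digits and supplying beads for each digit separately. The digits are in turn driven by two long rods.

**Lemma 13** *Let $N$ be an integer with $N\ge2L$ and $N^4\ge S_L$. There is an assembly consisting of the bit rods and $O(N^2)$ further labels and edges which has neutral equilibria at $N^2$ distinct slacks.*

**Proof** The slacks, which we call *epochs*, are

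$$
\xi=2Na+b,\qquad 0\le a<N,\quad1\le b\le N .
$$

They are less than $2N^2$. A *step* from one epoch to the next has size $\Delta=1$ or $\Delta=N+1$. We first fix the state at every epoch. We then choose bead weights so that each $D_R$ takes the same value at all epochs, and we let $\omega_R$ be that value.

*The states.* Let $\Gamma$ be a large positive integer constant. Add a rod $U^+$ with offsets $-\Gamma N^2,\dots,0$, a rod $U^-$ with offsets $0,\dots,\Gamma N^2$, and four *digit rods* $P^\pm,Q^\pm$ with one label each. At an epoch, put $c_R=\rho_R\,\xi$, where

$$
\rho_{U^\pm}=\pm4\xi,\qquad\rho_{P^\pm}=\pm2a,\qquad\rho_{Q^\pm}=\pm2b,\qquad\rho_R=0\ \text{ for bit rods.}
$$

All chains are attached at offset $0$. A *short* chain has length $2N+1$ and a *long* chain has length $16N^2+1$. The chains are as follows.

- Every bit rod is joined to $P^+$ and $Q^+$ by raised short chains, and to $P^-$ and $Q^-$ by sagging short chains.
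- Every digit rod is joined to $U^+$ by a raised long chain, and to $U^-$ by a sagging long chain.
- The rods $U^+$ and $U^-$ are joined by one raised and one sagging long chain.

There are $8L\le4N$ short chains and ten long chains, so the added size is $O(N^2)$.

On a chain of length $n$ between $R'$ and $R$, the difference $\rho_{R'}-\rho_R$ is even and smaller than $n$ in absolute value, while $n$ is odd. So Eq. (6) has no ties, and the number of beads resting on $R$ is

$$
\tfrac12\big(n-1\pm(\rho_{R'}-\rho_R)\big), \tag{8}
$$

with the plus sign for a raised chain. Short beads satisfy $|v_z|<10N^3$ and long beads satisfy $|v_z|<50N^4$. Exchanging the superscripts $\pm$, negating offsets, and exchanging raised with sagging chains is a symmetry which negates all values. Hence at every epoch

$$
\sum_i v_i=0. \tag{9}
$$

*The bit rods.* Let $R$ be a bit rod. By Eq. (8), it carries $N+a$ beads from each of its two $P$-chains and $N+b$ beads from each of its two $Q$-chains. The raised beads have values $\xi,2\xi,\dots$ and the sagging beads have the opposite values. These values sum to zero, as neutrality requires.

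Put $W=|M_R|+10N^3$ and $W'=2N|M_R|+10N^3$. On the $Q$-chains of $R$, give raised beads the weight $W+M_R$ and sagging beads the weight $-W$. On its $P$-chains, use $W'+2NM_R$ and $-W'$. These weights satisfy the strictness conditions. The total weight resting on $R$ is

$$
M_R(N+b)+2NM_R(N+a)=M_R\,\xi+M_R(N+2N^2),
$$

so $D_R$ is the same at all epochs.

*Estimates for the other rods.* Provisionally give the long beads the weight $50N^4$ if raised and $-50N^4$ if sagging. All states are now strict. Write $\partial D_R$ for the increment of $D_R$ over a step of size $\Delta$. We claim that

$$
\partial D_R=O(N^4\Delta)\ \text{ for digit rods},\qquad \partial D_{U^+}\le-\tfrac12\Gamma^2N^4\Delta+O(\Gamma N^4\Delta), \tag{10}
$$

where the implied constants do not depend on $\Gamma$, $N$ or $L$. To see this, write

$$
D_R=M_R\,\xi+\xi H_R-\sum_{z\text{ rests on }R}\omega_z,\qquad H_R=|I_R|\rho_R+\sum_{z\text{ rests on }R}v_z/\xi .
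$$

A chain with $r$ beads on $R$ contributes $r\rho_R\pm r(r+1)/2$ to $H_R$. In one step, $r$ and $\rho_R$ change by $O(\Delta)$. Both are $O(N^2)$ on the ten long chains, and both are $O(N)$ on the $O(N)$ short chains. For a digit rod, $H_R$ is therefore $O(N^4)$ and changes by $O(N^2\Delta)$, so $\xi H_R$ changes by $O(N^4\Delta)$. For $U^+$ the same bounds hold with an extra factor $\Gamma$, which comes from $|I_R|$.

Next consider the weight that changes rods in a step. The long chains move $O(\Delta)$ beads of weight $O(N^4)$. A $Q$-chain of a bit rod of moment $M$ moves at most $\Delta$ beads of weight $O(|M|+N^3)$. A $P$-chain moves one bead of weight $O(N|M|+N^3)$, and only when $\Delta=N+1$. Summing over the bit rods gives $O((S_L+LN^3)\Delta)=O(N^4\Delta)$. Finally, digit rods have moment $0$, and $M_{U^+}\le-\Gamma^2N^4/2$. This proves Eq. (10).

*Correcting the weights.* In each step $\rho_{U^\pm}$ changes by $\pm4\Delta$, while $\rho_R$ changes by at most $2\Delta$ for a digit rod. By Eq. (8), the beads of each long chain thus move in one direction only, and at least one moves in every step. On the chains of a digit rod, raised beads arrive from $U^+$ and sagging beads arrive from $U^-$. On the raised chain between $U^+$ and $U^-$, beads pass from $U^+$ to $U^-$. Since a long bead moves at most once, changing its weight affects the increments $\partial D_R$ only at the step in which it moves. We can therefore treat each step separately.

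For each digit rod $R$, add $\partial D_R$ to the weight of one long bead which arrives on $R$ in this step. Choose a raised bead if $\partial D_R\ge0$ and a sagging bead otherwise, so that strictness is preserved. This makes $\partial D_R=0$ and changes $\partial D_{U^+}$ by $O(N^4\Delta)$. By Eq. (10), we still have $\partial D_{U^+}<0$ if $\Gamma$ is a sufficiently large absolute constant.

Now add $|\partial D_{U^+}|$ to the weight of one raised bead which passes from $U^+$ to $U^-$ in this step. This preserves strictness and makes $\partial D_{U^+}=0$. By Eq. (9), $\sum_RD_R=-\sum_z\omega_z$ at every epoch, so $\partial D_{U^-}=0$ as well. ∎

### 4.5 Completing the proof

We need two more constructions, both given in Appendix B. The first shows that three grades of relevance can simulate any graph.

**Lemma 14** *For every instance with $k$ labels and $m$ edges, there is an instance with $5k$ labels, $m+4k$ edges and at least as many knots, whose graph is contained in the feedback graph of some $\boldsymbol\gamma\in\{0,1,2\}^{5k}$.*

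**Lemma 15** *If $k\ge4n+1$, the feedback graph of a ranking of $k$ labels without ties admits a $\mathbf y$ with at least $n(n-1)$ knots.*

**Proof of Thm. 1** The upper bounds are Lemma 5, Lemma 6 and Thm. 8. The lower bounds in part 1 follow from Lemmas 15 and 6.

For part 2, take the bit rods alone, with $\omega_R=M_R$. Placing them all at $0$ is a neutral equilibrium at $\xi=1$. Lemma 12 and the directed case of Lemma 10 give an instance with $2^L$ alternations at $o=(R_1^+,-1)$. Apply Lemma 9 with $m=\lceil2^{L/2}\rceil$ and no reverse edges. The graph is layered: up to a common shift, each rod label lies in the layer given by its offset, and all other labels lie in layer $0$. It has $O(2^{L/2})$ labels and edges, and $\Omega(2^{3L/2})$ knots.

For part 3, let $N=\lceil S_L^{1/4}\rceil=\Theta(2^{L/4})$, which is at least $2L$ for large $L$. Lemmas 13, 12 and 10 give a symmetric instance with $N^22^L=\Omega(2^{3L/2})$ alternations at $o$. Apply Lemma 9 with the same $m$ and with reverse edges. The result has $O(2^{L/2})$ labels and edges, and $\Omega(2^{2L})$ knots. Lemma 14 converts it into an instance with three grades.

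In both parts, for a given large $k$ we take the largest $L$ whose instance has at most $k$ labels, and pad with isolated labels. Then $2^{L/2}=\Theta(k)$, which gives $\Omega(k^3)$ and $\Omega(k^4)$ knots respectively. ∎

## 5. Discussion

A soft projection has polynomially many knots on every preference graph, and the worst-case exponent rises from one to four as the graph passes from complete bipartite to bipartite, layered and arbitrary. A path-following method that spends polynomial time per knot therefore runs in polynomial time on every graph. On the other hand, a method that lists all the knots, as SOPOPO does, needs quadratic time already for a full ranking and quartic time in general. This restriction does not apply to methods that solve for one value of $C$ without tracing the path.

Several questions remain. Our cubic and quartic examples use data of widely different magnitudes, and we do not know the typical number of knots for random data. We have not determined the exponent for trees or for planar graphs. Finally, we showed that the bound $O(hk^2)$ is tight for $h=2$ and for $h$ proportional to $k$, but we have not treated the intermediate range.

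## Appendix A. The equivalence of the parameters $C$ and $\xi$

After rescaling $C$ by $\|\mathbf x\|^2$, the objective of Eq. (1) is $\frac12\|\mathbf v-\mathbf y\|^2+C\xi$. Let $\bar\xi=\max_{(r,s)\in E}(y_s-y_r)$. If $E$ is empty or $\bar\xi\le0$, the solution is constant in both parameters. Otherwise $\bar\xi$ is the largest knot.

For $0<\xi\le\bar\xi$, the pair $(\mathbf v(\xi),\xi)$ satisfies the KKT conditions of Eq. (1) when $C$ equals the total flow in Eq. (3). Taking the inner product of Eq. (3) with $\mathbf v$ shows that this total is

$$
C(\xi)=\sum\tau_{r,s}=(\mathbf y-\mathbf v)\cdot\mathbf v/\xi , \tag{11}
$$

which is continuous and vanishes at $\bar\xi$.

On an open piece of $(0,\bar\xi)$ where $\mathbf v=\mathbf a+\xi\mathbf b$, some edge is tight, and every tight edge has $b_s-b_r=1$. Hence $\mathbf b\ne\mathbf 0$, and the inner product of Eq. (3) with $\mathbf b$ gives $C(\xi)=(\mathbf y-\mathbf a)\cdot\mathbf b-\xi\|\mathbf b\|^2$. So $C(\xi)$ is strictly decreasing, and it is affine wherever $\mathbf v$ is.

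It follows that $(\mathbf v,\xi)$ is locally affine in $C$ exactly where $\mathbf v$ is locally affine in $\xi$. The knots below $\bar\xi$ thus correspond to the breakpoints in $(0,C(0+))$. There is one more breakpoint at $C(0+)$, after which the slack is zero and the solution is constant. This breakpoint makes up for the knot $\bar\xi$, so the two counts agree.

## Appendix B. Technical Proofs

**Proof of Lemma 11** Since $S_1=2$ and $S_j>2S_{j-1}$, we have $S_j\ge2^j$. Minimality of $n_j$ gives $\mu_j\le S_{j-1}+n_j$, and $n_j\ge2$ gives $n_j^2\le2\mu_j\le2S_j$. Thus $S_j\le2S_{j-1}+\sqrt{2S_j}$, and for $j\ge2$,

$$
S_j\le\frac{2S_{j-1}}{1-2^{(1-j)/2}} .
$$

The product of these denominators converges to a positive number. Hence $S_j=O(2^j)$ and $n_j=O(2^{j/2})$, and summing over $j$ proves the lemma. ∎

**Proof of Lemma 14** Replace each label $i$ by five labels $i^1,\dots,i^5$, with offsets $0,-1,0,1,0$ and grades $0,2,1,0,2$. Join them by the internal edges

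$$
(i^2,i^1),\quad(i^2,i^3),\quad(i^3,i^4),\quad(i^5,i^4),
$$

which form a tree. Replace each edge $(r,s)$ by $(r^5,s^1)$. Every edge leads to a lower grade. The datum of $i^l$ is $y_i$ plus $\Lambda$ times the difference between its internal in-degree and its internal out-degree.

Let $\xi$ range over a compact subinterval of $(0,\infty)$ which contains all the original knots in its interior. Give $i^l$ the value $v_i(\xi)$ plus $\xi$ times its offset. This vector is feasible, and all internal edges are tight. Put the flow $5\tau_{r,s}$ on $(r^5,s^1)$.

The offsets sum to zero, so by Eq. (3) the remaining demands on each group of five sum to zero. They are met by a unique signed flow on the internal tree. On each edge this flow is $\Lambda$ plus a term independent of $\Lambda$, and by Eq. (11) this term is bounded over the interval. For large $\Lambda$ the proposed vector is therefore optimal throughout the interval. The value of $i^1$ is $v_i(\xi)$, so every original knot persists. ∎

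**Proof of Lemma 15** Write $\theta=\xi/2$ and restrict attention to $\theta\in[2,2n]$. Let $f_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$. Take a block of $2n+1$ labels whose data are $2n+1$, once, and $(-1)^{n-l+1}2l$, twice for each $l\in[n]$.

Consider the sum $F(\theta)=\sum_if_\theta(y_i)$ over the block. We have $F(2n)=1$, and between consecutive even integers the slopes of $F$ are $+1,-1,+1,\dots$, counted from the right. Thus $|F|\le1$ and $F(2l)=(-1)^{n-l}$.

Put $\Lambda=2n+2$ and $\epsilon=1/\Lambda$. For $j\in[n]$, add labels $r_j$ and $s_j$ with data $\epsilon/j-\Lambda$ and $\epsilon/j+\Lambda$. Rank the negative block labels first, then the positive ones, and then $r_1,s_1,\dots,r_n,s_n$, so that edges lead from earlier to later labels. Any further labels come last and share a very negative datum, and their constraints are never tight. Define

$$
G(c,\theta)=\sum_{i\text{ in the block}}f_\theta(y_i-c)+2\sum_j(\epsilon/j-c)_+ .
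$$

Every term is non-increasing in $c$, and the term of the datum $2n+1$ has slope $-1$ on $[-1,1]$. Hence $G(1,\theta)\le F(\theta)-1\le0\le F(\theta)+1\le G(-1,\theta)$. So $G$ has a unique root $c(\theta)\in[-1,1]$, and this root is continuous in $\theta$.

We claim that the solution is

$$
v_i=y_i-f_\theta(y_i-c)\ \text{ on the block},\qquad v_{r_j}=c_j-\theta,\qquad v_{s_j}=c_j+\theta,
$$

where $c_j=\min\{c,\epsilon/j\}$. It is feasible, because each value lies within $\theta$ of its center and the centers satisfy $c\ge c_1\ge\dots\ge c_n$.

For optimality, send $\Lambda-\theta-(\epsilon/j-c)_+\ge0$ units along $(r_j,s_j)$. This settles $r_j$ and leaves the demand $2(\epsilon/j-c)_+$ at $s_j$. The remaining demands sum to $G(c,\theta)=0$. The negative ones belong to negative block labels of value $c-\theta$. The positive ones belong to positive block labels or to labels $s_j$, all of value $c+\theta$. Every label of the first kind has a tight edge to every label of the second kind, so the flow can be completed.

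If $F(\theta)=1$, then $G(\epsilon,\theta)\ge1-(2n+1)\epsilon>0$, and so $c>\epsilon$. If $F(\theta)=-1$, then $G(0,\theta)\le-1+2n\epsilon<0$, and so $c<0$. As in the second paragraph of the proof of Lemma 9, the functions $c_j=v_{r_j}+\theta$ give $n$ distinct knots in each of the $n-1$ intervals between consecutive even values of $\theta$. ∎
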